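# Minimax screening of genes that mark thin curved layers in three-dimensional spatial transcriptomics

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-slice spatial transcriptomics can reveal thin anatomical layers that a single section misses. We determine, up to absolute constants, how weak a marker of such a layer can be and still be found. The data are $m$ slices of $n\times n$ independent spots, equally spaced at distance $\Delta$. The layer is one spot thick and is the graph of an unknown function with second derivatives at most $1/n$. We prove that the minimax threshold for the squared standardized mean difference is of order $1/\mathcal V$, where

$$\mathcal V=\sum_{k=0}^{m-1}\frac{n}{\sqrt n+k\Delta}.$$

The threshold is $n^{-1/2}$ for one slice and $1/(n\log n)$ for a complete volume. The latter is smaller by a factor $\log n$ than the entropy bound for scanning over surfaces. A polynomial-time procedure attains the threshold for up to $\exp(n^{1/5})$ arbitrarily dependent genes with unknown finite-variance distributions, provided irrelevant genes are identically distributed across spots. It scans fractal subsets on which the layer is unusually close to quadratic. We also find the threshold for locating the layer to within $w$ spots at most positions. In a complete volume it is $1/(n\log w)$, for $w$ between a constant and $n/50$.

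## 1 Introduction

Spatial transcriptomics (ST) records gene expression together with position. Registered serial sections now extend these measurements to three dimensions. A first step in analyzing such data is to select the spatially variable genes (SVGs) whose means differ between unknown tissue domains. Many domains of interest are thin curved sheets, and these raise three questions.

- How large must the mean difference be for a marker of an unknown thin layer to be selected?
- How does the answer depend on the number of slices and their spacing?
- How precisely can the layer then be located?

In computational biology, SVGs are commonly detected through spatial kernels or covariance models (Svensson et al., 2018; Sun et al., 2020; Zhu et al., 2021). Su et al. (2026) show that many such tests reduce to quadratic forms. Wang et al. (2026) introduced the MM-test, a distribution-free screening method for two- and three-dimensional data. They proved selection consistency when neighborhood means differ sufficiently from the global mean. That condition is sufficient, and it leaves open what signal is necessary.

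In statistics, the problem belongs to the detection of geometric objects in noise. Scans over nets of shapes and over chains of polynomial pieces were developed by Arias-Castro et al. (2005, 2006, 2010, 2011). Permutation and rank versions were studied by Arias-Castro et al. (2018). Scans are nearly optimal for thick regions, but thin objects are harder. For lattice paths in the plane, Arias-Castro et al. (2008) and Chatterjee and Zeitouni (2018) obtained upper and lower bounds that differ by a logarithmic factor. We know of no matching bounds for thin surfaces of bounded curvature, or for surfaces observed through slices.

We answer the three questions for layers of bounded curvature. Section 2 explains why this is a borderline case in three dimensions, and Section 3 defines the model and a *tree-scan* statistic. Section 4 gives the minimax thresholds for screening (Theorem 1) and for delineation (Theorem 2). Section 5 compares ways of choosing the slices. All proofs are in the appendices.

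## 2 Motivation

Wang et al. (2026) analyzed 20 sections from the mouse brain atlas of Ortiz et al. (2020). Their method separated the dentate gyrus from the hippocampal pyramidal layer with five or more sections. With one section, none of the methods they compared delineated the dentate gyrus. Both structures are thin curved sheets.

To see what standard theory predicts, take a sheet of unit thickness and curvature $O(1/n)$ in a fully observed cube of side $n$. Let $\delta$ be the standardized mean difference. The sum over a slab of width $h$ containing the sheet has squared signal-to-noise ratio of order $\delta^2n^2/h$. Covering all sheets takes $\exp\{O(n/h)\}$ slabs (Kolmogorov and Tikhomirov, 1959). With Gaussian noise, a union bound therefore gives detection when $\delta^2\gtrsim1/n$. The same calculation for one slice, with $h=1$, gives $\delta^2\gtrsim n^{-1/2}$.

In the cube, the width $h$ cancels, so about $\log n$ resolutions are equally useful. A sheet that is to stay hidden must be irregular at all of them, yet it has only one curvature budget. We show that every sheet has a branching set of locations where its irregularity is smaller than the worst case by a factor $\log n$. This set is cheap enough to describe that it can be searched for, which lowers the threshold to $1/(n\log n)$.

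## 3 Model setup and the tree-scan statistic

### 3.1 Model setup

Write $[n]=\{1,\dots,n\}$, and let $\mathcal Z\subset[n]$ be the positions of the $m$ slices. A *site* is a pair $u=(x,z)\in[n]\times\mathcal Z$. A *spot* is a pair $(u,y)$ with height $y\in[n]$.

Let $\mathcal F$ be the class of differentiable $f:\mathbb R^2\to\mathbb R$ such that

$$|\nabla f(u)-\nabla f(u')|\le |u-u'|/n\ \text{ for all }u,u',\qquad n/4\le f\le 3n/4\ \text{ on }[0,n]^2 .$$

The *layer* of $f$ consists of the spots $(u,\lfloor f(u)\rfloor)$. We observe $p$ genes at every spot, and $S_1\subset[p]$ denotes the relevant genes.

**Condition 1.** The set $\mathcal Z$ is an arithmetic progression with spacing $\Delta\ge1$.

**Condition 2.** For each gene, the values at different spots are independent. A gene outside $S_1$ has the same law at all spots. A gene $j\in S_1$ has law $F_{1j}$ on the layer of some $f_j\in\mathcal F$ and law $F_{0j}$ elsewhere. These laws have distinct means $\mu_{1j},\mu_{0j}$ and finite standard deviations $\sigma_{1j},\sigma_{0j}$.

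The laws and the layers are unknown, and dependence between genes is unrestricted. The signal strength of a relevant gene is

$$\delta_j=|\mu_{1j}-\mu_{0j}|/\max(\sigma_{0j},\sigma_{1j}).$$

For $L\ge\sqrt n$ define

$$m(L)=\min\{m,\lfloor L/\Delta\rfloor+1\},\qquad \mathcal V(L)=\sum_{k=0}^{m(L)-1}\frac n{\sqrt n+k\Delta},\qquad \mathcal V=\mathcal V(n).$$

Thus $m(L)$ is the number of slices that fit in a depth $L$. Throughout, $c$ and $C$ are positive absolute constants, as are those implicit in $\lesssim$, $\gtrsim$ and $\asymp$. We assume that $n$ exceeds an absolute constant.

### 3.2 Tiles, planes and slabs

The procedure uses a scale $L\in[\sqrt n,n^{3/4}]$ and absolute constants $C_1,C_2,C_3,A,M$, which are fixed in Appendix B.

Put $L'=\min\{L,(m-1)\Delta\}$. Let $J$ be the largest nonnegative integer with $8\cdot4^J\max(\Delta,\sqrt n)\le L'$, or $J=0$ if there is none. If $nJ/\Delta>\sqrt n\,m(\sqrt n)$, we work in *tree mode* and set $r=L'$. Otherwise we work in *plane mode* and set $r=\sqrt n$.

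**Tiles.** Split the slices into *bands* of between $m(r)$ and $2m(r)-1$ consecutive slices. Split the values of $x$ into intervals of between $\lceil r\rceil$ and $2\lceil r\rceil-1$ integers. A *tile* is the smallest rectangle containing the sites of one interval in one band. It is a segment if the band has a single slice.

Each tile has four *blocks*, one in each corner. In tree mode these are half-open squares of side $r/8$. In plane mode they are closed rectangles whose sides are a quarter of the tile's sides.

**Planes.** A *plane* for a tile with center $u_0$ is a function

$$a(u)=\frac{r^2}{n}\Big\{k_0+k\cdot\frac{u-u_0}{r}\Big\}$$

with integer coefficients bounded by $n^2$ and values in $[n/8,7n/8]$ on the tile. A *chain* assigns a plane to each tile of a band. Planes of consecutive tiles must differ by at most $C_1r^2/n$ within distance $r$ of the earlier center.

**Slabs.** Given a region $Q$, a function $q$ and an integer $h$, the *slab* consists of the spots $(u,y)$ with $u\in Q$ and $|y-\lfloor q(u)\rfloor|\le h$. Its *controls* are its vertical translates by $i(2h+1)$, for $i=1,\dots,M-1$. The slab *wins* if its total expression strictly exceeds that of every control. If all these spots have the same law, the slab wins with probability at most $1/M$.

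### 3.3 The tree-scan statistic

Fix a plane $a$ for a tile. In plane mode, a block *fires* if its slab around $a$ with $h=\lceil C_1\rceil+1$ wins.

In tree mode, a *tree* is a nonempty set of half-open dyadic subsquares of the block, of generations $0$ to $J$, that is closed under taking parents. A square may have any number of its four children in the tree. Write $\ell(Q)$ for the side of $Q$ and $u_Q$ for its center, and put

$$\epsilon(Q)=\ell(Q)^2/(nJ).$$

A *decorated tree* attaches to each of its squares a quadratic

$$q_Q(u)=\epsilon(Q)\sum_{|\alpha|\le2}k_\alpha\Big(\frac{u-u_Q}{\ell(Q)}\Big)^\alpha,\qquad k_\alpha\in\mathbb Z,$$

with $|q_Q-a|\le C_2r^2/n$ on $Q$. Let $q_Q^-$ be the quadratic of the parent of $Q$, or $a$ if $Q$ is the root. The cost of the decorated tree is

$$\mathrm{cost}=\sum_Q\log\Big(e+\frac{\sup_Q|q_Q-q_Q^-|}{\epsilon(Q)}\Big).$$

A leaf $Q$ wins if its slab around $q_Q$ with $h=\lceil C_3\epsilon(Q)\rceil$ wins. The block *fires* if some decorated tree satisfies

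$$A\cdot\#\{\text{winning leaves}\}\ge\mathrm{cost}.$$

In either mode, a tile fires if all four of its blocks fire. The *tree-scan statistic* of a band is the largest fraction of firing tiles, over all chains and over both the data and their negatives.

Each square carries polynomially many quadratics, and each tile has polynomially many planes. Dynamic programming, first up the quadtree and then along the band, therefore computes the statistic in time polynomial in $n$. Chaining local tests follows Arias-Castro et al. (2006). Quadtrees of polynomial pieces appear in Donoho (1999) and Chandrasekaran et al. (2009).

### 3.4 Screening and delineation

For screening, take $L=n^{3/4}$. Let $\hat S_1$ contain the genes whose statistic on the first band is at least $1/2$.

For delineation to accuracy $w$, take $L=\min\{(nw/C_4)^{1/2},n^{3/4}\}$, where $C_4$ is the constant in Lemma 2. On each band, let $\hat f$ be given by a maximizing chain.

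## 4 Theoretical properties of the tree-scan

For laws $F_0,F_1$ on any measurable space, write $\chi^2=\int(dF_1/dF_0-1)^2\,dF_0$. Under $\mathbb P_0$, the spots are independent with law $F_0$. Under $\mathbb P_f$, those on the layer of $f$ have law $F_1$ instead.

**Theorem 1 (screening).**

(a) *Assume Conditions 1 and 2. If $\delta_j^2\ge C/\mathcal V$ for all $j\in S_1$, then*

$$\mathbb P(\hat S_1\ne S_1)\le p\exp(-n^{1/4}/3).$$

(b) *Let $\mathcal Z$ be any set of $m$ slices with mutual distances at least $\Delta$. If $\chi^2\le c/\mathcal V$, then every test $\psi$, even one that knows $F_0$ and $F_1$, satisfies*

$$\mathbb P_0(\psi=1)+\sup_{f\in\mathcal F}\mathbb P_f(\psi=0)\ge1-C(\chi^2\mathcal V)^{1/2}.$$

Part (a) gives selection consistency whenever $\log p\le n^{1/5}$. For a small Gaussian shift, $\chi^2=e^{\delta^2}-1\asymp\delta^2$. The relation $\chi^2\asymp\delta^2$ also holds for small $\delta$ and Poisson laws whose means are within a factor of two. Part (b) therefore shows that the order $1/\mathcal V$ cannot be improved, even for one gene with known laws. Unknown distributions and multiplicity together cost only a constant factor.

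We next consider locating the layer. Let $R_w(\hat f,f)$ be the expected fraction of sites at which $|\hat f-f|>w$.

**Theorem 2 (delineation).** *Let $C_4\le w\le n/50$.*

(a) *Assume Conditions 1 and 2, and consider a relevant gene with layer $f$ and strength $\delta$. If $\delta^2\ge C/\mathcal V(\sqrt{nw})$, then the estimator of Section 3.4 has $R_w(\hat f,f)\le1/10$.*

(b) *Let $\mathcal Z$ be as in Theorem 1(b). If $\chi^2\le c/\mathcal V(\sqrt{nw})$, then every estimator has $\sup_{f\in\mathcal F}R_w(\hat f,f)\ge1/3$ under the laws $\mathbb P_f$.*

In a complete volume, $\mathcal V(\sqrt{nw})\asymp n\log w$. Within the stated range of $w$, the best attainable accuracy therefore satisfies

$$\log w\asymp\frac1{n\delta^2}.$$

A change in $\delta^2$ by a factor of order $\log n$ takes the layer from undetectable to locatable within a bounded number of spots. Part (b) allows vector observations, so it also limits methods that use all genes jointly.

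The last result concerns statistics of degree at most two.

**Proposition 1.** *Let $F_0=N(0,1)$ and $F_1=N(\delta,1)$, and let $\mathcal Z$ be any set of $m$ slices. For every polynomial $T$ of degree at most two in the data, some affine $f\in\mathcal F$ satisfies*

$$\mathbb E_fT-\mathbb E_0T\le C\,(m\delta^2+m^2\delta^4\log n)^{1/2}\,\mathrm{sd}_0(T).$$

Raising such a statistic by one null standard deviation, for every layer, requires $\delta^2\gtrsim1/(m\sqrt{\log n})$. For $m\le\sqrt n$ consecutive slices, this exceeds the minimax threshold by a factor of order $(n/\log n)^{1/2}$. The proposition covers kernel quadratic forms and the sum of squared local-mean deviations through which the MM-test uses spatial information. It does not cover the full MM-test statistic.

## 5 Consequences for the choice of slices

Evaluating $\mathcal V$ gives the following screening thresholds.

| Design | Order of the minimax threshold for $\delta^2$ |
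|---|---|
| One slice | $1/\sqrt n$ |
| $m$ slices spread through the tissue, $\Delta\asymp n/m$ | $1/(\sqrt n+m\log m)$ |
| $m\le\sqrt n$ consecutive slices | $1/(m\sqrt n)$ |
| $m\ge\sqrt n$ consecutive slices | $1/\{n\log(em/\sqrt n)\}$ |
| Complete volume | $1/(n\log n)$ |

Theorem 1(b) with $\Delta=1$ applies to every set of $m$ slices. Consecutive slices are therefore optimal among all fixed designs, up to a constant. Slices spread evenly through the tissue improve on one slice only by a constant factor until $m\log m$ reaches $\sqrt n$.

The distance that matters is $\sqrt n$, the geometric mean of the layer's thickness and its radius of curvature. Slices closer than this pool their evidence fully. A slice at a larger distance contributes in inverse proportion to that distance.

## 6 Discussion

One explicit function of the design governs both screening and delineation of a thin layer of bounded curvature. In a complete volume, the resulting threshold lies below the entropy bound for scanning whole surfaces.

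The model is idealized. It has independent spots, exact registration, two expression laws per gene, and a layer that crosses every slice. The design conclusions depend on the last assumption, since widely spread slices remain useful for finding structures confined to part of the tissue. We have not optimized the constants or evaluated the procedure on data. Sharp constants, matching upper bounds for irregular designs, and the gain from screening jointly over genes that share a layer remain open.

## Appendix A. A tree on which the layer is nearly quadratic

Let $g$ have a $1$-Lipschitz gradient on $\mathbb R^2$. For a dyadic subsquare $Q$ of the unit square, define

$$\Omega(Q)=\ell(Q)^{-4}\inf_{\deg q\le2}\int_Q|g-q| .$$

Taylor's formula gives $\Omega(Q)\le1$.

**Lemma 1.** *There is an absolute constant $A_0$ with the following property. For every such $g$ and every integer $J\ge1$, some tree of depth at most $J$ satisfies*

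$$\log(e+J)+\sum_{Q}\log\{e+J\Omega(Q)\}\le A_0\cdot\#\{\text{leaves}\}.$$

The lemma is related to Bourgain's (1993) theorem that a bounded analytic function has finite variation along some radius; see O'Neill (2001) for harmonic functions in half-spaces. We give a direct proof, which also supplies the branching.

*Proof.* If $J$ is bounded by an absolute constant, the root alone suffices. So assume that $J$ is large. Subtract the tangent plane at the center, and multiply by a fixed smooth cutoff equal to one on the unit square. This leaves $\Omega$ unchanged and makes $g$ compactly supported with bounded Laplacian.

*Step 1: harmonic extension.* Let $P_t(u)=t/\{2\pi(t^2+|u|^2)^{3/2}\}$ be the Poisson kernel, so that $P_s*P_t=P_{s+t}$. Let $U(\cdot,t)$ be the convolution of $P_t$ with the Laplacian of $g$. Then $|U(u,t)|\le C\min(1,t^{-4})$, and taking Fourier transforms gives

$$g=-\int_0^\infty t\,U(\cdot,t)\,dt. \tag{A.1}$$

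Put $t_j=\theta2^{-j}$, where $\theta$ is a small absolute constant chosen in Step 2. Define

$$W_j(u)=\min_{b\in\mathbb R}\int P_{t_{j+1}}(u-v)\,|U(v,t_{j+1})-b|\,dv .$$

Comparing translates of the kernel gives

$$W_j(u)\le C(1+|u-u'|/t_j)^3\,W_j(u'). \tag{A.2}$$

For $t\in[t_j,2t_j]$ we have $U(\cdot,t)-b=P_{t-t_{j+1}}*\{U(\cdot,t_{j+1})-b\}$. Derivatives of the kernel in $(u,t)$ satisfy $|\partial^\alpha P_t|\le Ct^{-|\alpha|}P_t$ for $|\alpha|\le3$. Hence

$$t^{|\alpha|}|\partial^\alpha U(u,t)|\le CW_j(u),\qquad 1\le|\alpha|\le3,\quad t\in[t_j,2t_j]. \tag{A.3}$$

Let

$$G_j=-\int_{t_j}^\infty tU(\cdot,t)\,dt-\tfrac12t_j^2\,U(\cdot,t_j).$$

By (A.1) and integration by parts, $g-G_j=\frac12\int_0^{t_j}t^2\partial_tU\,dt$. Apply (A.3), together with $|\nabla^3U|\le Ct^{-3}$ for $t\ge2t_0$, to obtain

$$|g-G_j|\le C\sum_{i>j}t_i^2W_i,\qquad |\nabla^3G_j|\le C+C\sum_{i=0}^{j}t_i^{-1}W_i .$$

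Now approximate $G_j$ by its Taylor quadratic. For $Q$ of generation $j$, this gives

$$\Omega(Q)\lesssim2^{-j}+\sum_{i\le j}2^{i-j}\sup_QW_i+\sum_{i>j}4^{j-i}\,\mathrm{avg}_QW_i. \tag{A.4}$$

*Step 2: a walk that climbs $U$.* Let $Y_0$ be the center of the unit square. Given $Y_j=u$, draw $Y_{j+1}$ from the density

$$P_{t_{j+1}}(u-v)\{1+\tfrac12\varsigma(v)\}.$$

Here $\varsigma(v)$ is the sign of $U(v,t_{j+1})$ minus its median under $P_{t_{j+1}}(u-v)\,dv$. On ties, $\varsigma$ takes a value in $[-1,1]$ that makes its mean zero. A median attains the minimum in $W_j$, so

$$\mathbb E\{U(Y_{j+1},t_{j+1})\mid Y_j\}=U(Y_j,t_j)+\tfrac12W_j(Y_j).$$

Since $U$ is bounded, the numbers $d_j=\mathbb EW_j(Y_j)$ satisfy

$$\sum_{j\ge0}d_j\le C. \tag{A.5}$$

Each step density lies between $1/2$ and $3/2$ times the Poisson density. Thus $\mathbb E|Y_{j+1}-Y_j|^{1/2}\le Ct_j^{1/2}$. For $i\le J$, the variables $R_i=1+|Y_J-Y_i|/t_i$ therefore satisfy $\mathbb ER_i^{1/2}\le C$, with $C$ independent of $\theta$. Choose $\theta$ so that $Y_J$ lies in the unit square with probability at least $1/2$. Let $\nu$ be the law of $Y_J$ conditional on that event, and on that event let $Q_j$ be the square of generation $j$ containing $Y_J$.

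For $i\le j\le J$, (A.2) gives $\sup_{Q_j}W_i\le CR_i^3W_i(Y_i)$. For $i>j$, the density of $Y_i$ given $Y_j$ is at least $2^{j-i}P_{t_j-t_i}(Y_j-\cdot)$. On $Q_j$ this is at least $c\,2^{j-i}R_j^{-3}t_j^{-2}$, so

$$\mathrm{avg}_{Q_j}W_i\le C\,2^{i-j}R_j^3\,\mathbb E\{W_i(Y_i)\mid Y_j\}.$$

For any $Z\ge0$, Hölder's inequality gives $\mathbb E(R_i^3Z)^{1/7}\le(\mathbb ER_i^{1/2})^{6/7}(\mathbb EZ)^{1/7}$. Substituting these bounds in (A.4),

$$\mathbb E_\nu\,\Omega(Q_j)^{1/7}\lesssim2^{-j/7}+\sum_{i\ge0}2^{-|i-j|/7}d_i^{1/7}.$$

By (A.5) and Hölder's inequality, the sum over $j\le J$ is $O(J^{6/7})$.

Let $\kappa(Q)=\log\{e+J\Omega(Q)\}$, with $\log(e+J)$ added at the root. Since $\log(e+y)\le C(1+y^{1/7})$, summing over all squares of generation at most $J$ gives

$$\sum_Q\nu(Q)\kappa(Q)\le CJ. \tag{A.6}$$

*Step 3: extracting a tree.* The density of $Y_J$ is at most $C(3/2)^J$. Each square of generation $J$ thus has $\nu$-mass at most $C(3/8)^J$, and $Q_J$ has entropy at least $J\log2$.

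Let $\pi$ be the expected fraction of the $J$ steps at which $Q_{j+1}$ is not the heaviest child of $Q_j$, with ties broken by a fixed rule. Encode each step by the rank of the child. Subadditivity and concavity bound the entropy by $J\{H(\pi)+\pi\log3\}$, where $H$ is the binary entropy. Hence $\pi\ge c$. If $\nu_2(Q)$ is the mass of the second heaviest child of $Q$, then over generations below $J$,

$$\sum_Q\nu_2(Q)\ge\pi J/3\ge cJ. \tag{A.7}$$

For $\tau\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal T_\tau$ be the tree of squares of generation at most $J$ with $\nu(Q)\ge\tau$. A tree has at least as many leaves as branching nodes. Also, for $0<y\le1$, the sum of all $\tau\le y$ lies in $[y,2y]$. So (A.6) and (A.7) give

$$\sum_\tau\tau\sum_{Q\in\mathcal T_\tau}\kappa(Q)\le CJ,\qquad \sum_\tau\tau\,\#\{\text{leaves of }\mathcal T_\tau\}\ge cJ .$$

Some $\mathcal T_\tau$ therefore has the required property. ∎

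## Appendix B. Proofs of the upper bounds

We first record three facts about the design:

$$\mathcal V(2L)\le2\mathcal V(L),\qquad \mathcal V(n^{3/4})\asymp\mathcal V,\qquad \mathcal V(L)\lesssim\sqrt n\,m(\sqrt n)+nJ/\Delta. \tag{B.1}$$

The first holds because the summands decrease and $m(2L)\le2m(L)$.

For the second, note that $\mathcal V\le\sqrt n+(n/\Delta)(1+\log n)$. This is $O(\sqrt n)$ if $\Delta\ge n^{0.6}$. If $\Delta<n^{0.6}$ and $(m-1)\Delta>n^{3/4}$, the terms with $n^{0.6}\le k\Delta\le n^{3/4}$ already sum to at least $c(n/\Delta)\log n$. In the remaining case the two sums coincide.

For the third, the terms with $k\Delta\le\sqrt n$ contribute at most $\sqrt n\,m(\sqrt n)$. The others contribute $O\{(J+1)n/\Delta\}$, and if any exist then $n/\Delta\le\sqrt n\,m(\sqrt n)$.

For $f\in\mathcal F$, the gradient is bounded by $C$ on $[0,n]^2$. Round the tangent plane at each tile center. If $C_1$ is large enough, this gives a chain on each band whose planes are within $C_1r^2/n$ of $f$ on their tiles. We call it the *true chain*.

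**Lemma 2.** *There are absolute constants $C_2,C_3,A$ such that, for every $\eta>0$, there are constants $M$, $C_4\ge1$ and $C_5$ depending only on $\eta$ for which the following hold.*

(i) *For an irrelevant gene, a tile with a given plane and sign fires with probability at most $\eta$. The same holds for a relevant gene if $|a-f|>C_4r^2/n$ somewhere on the tile.*

(ii) *If $\delta^2\mathcal V(L)\ge C_5$, a tile with its true plane and the correct sign fires with probability at least $1-\eta$.*

*Proof. Step 1: a decorated tree that follows the layer.* Consider a block in tree mode, with its true plane. Apply Lemma 1 after rescaling the block to the unit square and dividing $f$ by $(r/8)^2/n$. Let $k$ be the number of leaves. On each square of the tree, round a best $L^1$ quadratic approximation to obtain $q_Q$. Then

$$\mathrm{avg}_Q|f-q_Q|\le\{J\Omega(Q)+C\}\,\epsilon(Q). \tag{B.2}$$

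All norms on quadratics are equivalent, and $f$ is within $\ell(Q)^2/n$ of its tangent plane on $Q$. Hence, on $Q$,

$$|f-q_Q|\le C\ell(Q)^2/n,\qquad |\nabla(f-q_Q)|\le C\ell(Q)/n .$$

The constraint $|q_Q-a|\le C_2r^2/n$ thus holds for a suitable $C_2$, and the root costs $O\{\log(e+J)\}$. If $Q$ has parent $Q'$, then (B.2) and equivalence of norms give

$$\sup_Q|q_Q-q_{Q'}|\le C\{1+J\Omega(Q)+J\Omega(Q')\}\,\epsilon(Q).$$

Each square has at most four children. By Lemma 1, the total cost is at most $Ak/4$ for an absolute constant $A$.

Lemma 1 also shows that at least $k/2$ leaves have $J\Omega(Q)\le e^{2A_0}$. Call these leaves *good*. By the definition of $J$, every square of the tree has $\ell(Q)\ge2^J\max(\Delta,\sqrt n)$. It therefore contains at least $c\,\ell(Q)^2/\Delta$ sites, and

$$\epsilon(Q)\ge\max\{1,\ \Delta\ell(Q)/n\}.$$

Compare the value of $|f-q_Q|$ at each site with its average over the part of $Q$ in the $1\times\Delta$ rectangle centered there. For a good leaf, (B.2) and the gradient bound show that the mean of $|f-q_Q|$ over the sites of $Q$ is at most $C\epsilon(Q)$. By Markov's inequality, we can choose $C_3$ so that the slab of a good leaf contains at least two thirds of the layer spots above $Q$.

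*Step 2: proof of (i).* Suppose that all spots used by a block have the same law. In plane mode, the block fires with probability at most $1/M$.

In tree mode, at most $C(1+y)^6$ allowed quadratics lie within $y\,\epsilon(Q)$ of a given quadratic on $Q$. So there is an absolute $\beta$ such that, given the parent's quadratic, the sum of $\exp(-\beta\times\text{cost of }Q)$ over the choices of $q_Q$ is at most $1/16$. Since $\frac1{16}(1+1)^4=1$, induction on the depth gives

$$\sum_{\text{decorated trees}}e^{-\beta\,\mathrm{cost}}\le1 .$$

The leaves of a tree use disjoint spots, and their number is at most the cost. A given decorated tree thus makes the block fire with probability at most $2^{\mathrm{cost}}M^{-\mathrm{cost}/A}$. The cost is at least one, so for large $M$ this is at most $\eta e^{-\beta\,\mathrm{cost}}$. Summing proves (i) for irrelevant genes.

All slabs and controls lie within vertical distance $CMr^2/n$ of $a$. Since $r^2/n\le\sqrt n$, they lie inside the tissue. Suppose that in each of the four blocks, some slab or control meets the layer. Then $a$ is within $CMr^2/n$ of the tangent plane of $f$ at one point of each block. The convex hull of these four points contains the concentric rectangle with half the tile's side lengths. It follows that $|a-f|\le C_4r^2/n$ on the whole tile, for a suitable $C_4$. If this inequality fails, some block uses only spots outside the layer, and the preceding bound applies to it.

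*Step 3: proof of (ii).* Suppose a slab lies above $s$ sites and contains at least $2s/3$ of their layer spots. Put $\sigma=\max(\sigma_0,\sigma_1)$. With the correct sign, the difference between the slab and any control has mean at least $s|\mu_1-\mu_0|/3$ and variance at most $2s(2h+1)\sigma^2$. By Chebyshev's inequality, the slab fails to win with probability at most

$$18M(2h+1)/(s\delta^2).$$

In plane mode, the slab contains all layer spots above its block, and $s/h\gtrsim\sqrt n\,m(\sqrt n)$. For a good leaf in tree mode, $s/h\gtrsim nJ/\Delta$. By (B.1) and the choice of mode, the failure probability is at most $CM/\{\delta^2\mathcal V(L)\}$ in both cases. This is at most $\eta/8$ for large $C_5$.

In tree mode, Markov's inequality shows that at least half of the good leaves win with probability at least $1-\eta/4$. There are then at least $k/4$ winning leaves, and the block fires. A union bound over the four blocks completes the proof in both modes. ∎

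**Proof of Theorems 1(a) and 2(a).** A band has $N\ge n/(3r)\ge n^{1/4}/3$ tiles. Each plane in a chain leaves boundedly many choices for the next, so there are at most $n^7e^{CN}$ chains. For a fixed chain and sign, different tiles fire independently.

Call a tile *wrong* for a chain if Lemma 2(i) applies to it. Choose $\eta$ to be a small enough absolute constant. The probability that some chain and sign give at least $N/100$ wrong firing tiles is then at most

$$2n^7e^{CN}2^N\eta^{N/100}\le e^{-N}. \tag{B.3}$$

Under the hypothesis of Lemma 2(ii), the probability that at least $N/100$ tiles of the true chain fail to fire is at most

$$2^N\eta^{N/100}\le e^{-N}. \tag{B.4}$$

By (B.1), the hypothesis of each theorem implies that of Lemma 2(ii) at the scale chosen in Section 3.4.

For screening, apply (B.3) to each irrelevant gene and (B.4) to each relevant gene. A union bound gives Theorem 1(a).

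For delineation, outside these two events a maximizing chain has at least $0.99N$ firing tiles, of which at most $0.01N$ are wrong. On at least $98\%$ of the tiles of the band, therefore, $|\hat f-f|\le C_4r^2/n\le w$. The numbers of sites in the tiles of a band differ by at most a factor of two. Hence $R_w(\hat f,f)\le0.04+2e^{-N}\le1/10$. ∎

## Appendix C. Proofs of the lower bounds

We use a random surface with independent perturbations at many scales. Such priors go back to the unpredictable paths of Häggström and Mossel (1998), which Arias-Castro et al. (2008) applied to detection. The task here is to bound the overlap without losing a factor for the number of scales. Throughout this appendix, $\mathcal Z$ is as in Theorem 1(b).

**Lemma 3.** *For every $L\in[\sqrt n,n]$ there is a random smooth function $\zeta$ with $\|\nabla^2\zeta\|\le1/(2n)$ and $|\zeta|\le L^2/(8n)$ that has the following property. For any fixed function $g$, let $N_g$ be the number of sites at which $|\zeta-g|<1$. If $\lambda\ge0$ and $\eta:=\lambda\mathcal V(L)\le c$, then*

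$$\log\mathbb Ee^{\lambda N_g}\le C\eta\,\frac{nm}{L\,m(L)}.$$

*Proof. Step 1: construction.* Let $\ell_j=2^{-j}L$ for those $j\ge0$ with $\ell_j\ge\sqrt n$, and put $v_j=n\,m(\ell_j)/\ell_j$. Exchanging the order of summation gives $\sum_jv_j\asymp\mathcal V(L)$. For a small absolute constant $c_0$, define

$$a_j=c_0\,\frac{\sum_i2^{-|i-j|/2}v_i}{\sum_iv_i},\qquad w_j=a_j\ell_j^2/n .$$

Then $a_j\le c_0$ and $\sum_ja_j\le6c_0$. Moreover,

$$2^{-5/2}\le w_{j+1}/w_j\le2^{-3/2},\qquad \lambda\,\ell_j\,m(\ell_j)\le C\eta\,w_j. \tag{C.1}$$

We have $w_0\ge c_0$, and the last $w_j$ is at most $4c_0\le1$. Let $K$ be the first index with $w_K\le1$. Then $w_K\asymp1$.

Fix a smooth function $\phi$ that equals one on $[-2,2]^2$ and is supported in $(-3,3)^2$. For $u=(x,z)$, set $\zeta=\sum_{j=0}^K\zeta_j$, where

$$\zeta_j(u)=w_j\sum_{b\in\ell_j\mathbb Z^2}\phi\Big(\frac{u-b}{\ell_j}\Big)\Big(\xi_{jb}+\xi'_{jb}\,\frac{x-b_1}{\ell_j}\Big).$$

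The coefficients are independent and uniform on $[-1,1]$. We have $|\zeta_j|\le Cw_j$ and $\|\nabla^2\zeta_j\|\le Ca_j/n$. The stated bounds on $\zeta$ therefore hold for small $c_0$.

Let $\mathcal G_j$ be generated by the coefficients of levels below $j$. Define the events

$$E_j(u)=\Big\{\Big|\sum_{i<j}\zeta_i(u)-g(u)\Big|\le C_0w_j\Big\},\qquad E_*(u)=\{|\zeta(u)-g(u)|<1\}.$$

For a large absolute constant $C_0$, they are nested:

$$E_*(u)\subset E_K(u)\subset\dots\subset E_0(u).$$

*Step 2: one- and two-point bounds.* The grid point of level $k$ nearest to $u$ has $\phi=1$ at $u$. Integrating over its coefficient $\xi$ gives

$$\mathbb P\{E_*(u)\mid\mathcal G_k\}\le C/w_k,\qquad k\le K. \tag{C.2}$$

If $|u-u'|_\infty\le\ell_k$, the same grid point has $\phi=1$ at $u'=(x',z')$. Its contribution to the difference between the two heights is $w_k\xi'(x-x')/\ell_k$. Integrating first over $\xi$ and then over $\xi'$ gives, for $k<i\le K$,

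$$\mathbb P\{E_i(u)\cap E_i(u')\mid\mathcal G_k\}\le C\,\frac{w_i}{w_k}\min\Big\{1,\frac{w_i\ell_k}{w_k|x-x'|}\Big\}. \tag{C.3}$$

With sums running over sites, put

$$S_i(u)=\Big(\frac\lambda{w_i}\Big)^2\sum_{u':\,|u'-u|_\infty\le6\ell_i}\mathbf 1\{E_i(u)\cap E_i(u')\},\qquad S_i=\sum_uS_i(u).$$

We claim that, for $k\le i\le K$,

$$\mathbb E\{S_i(u)\mid\mathcal G_k\}\le C\eta\,2^{-(i-k)/4}\,\lambda/w_k. \tag{C.4}$$

The sum defining $S_i(u)$ meets at most $Cm(\ell_i)$ slices. If $i-k\le2$, bound each indicator by one and use (C.1).

If $i-k\ge3$, then (C.3) applies, and $w_i\ell_k/w_k\le\ell_i2^{-(i-k)/2}$. Using $\min(1,y)\le\sqrt y$, the minimum in (C.3) sums over one slice to at most $1+C\ell_i2^{-(i-k)/4}$. The term $1$ can be absorbed because $2^{i-k}\le\sqrt n\le\ell_i$. Now (C.1) gives (C.4).

*Step 3: absorbing the fluctuations.* For a constant $B$ to be chosen, let

$$\Xi=\lambda N_g+B\sum_{j=0}^KS_j,\qquad D_j=\mathbb E(\Xi\mid\mathcal G_{j+1})-\mathbb E(\Xi\mid\mathcal G_j).$$

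Condition on $\mathcal G_j$, and change one pair $(\xi_{jb},\xi'_{jb})$. The only terms affected are those terms of $N_g$ and of $S_i$, $i>j$, that involve a site in the support of this bump. Such terms are nonnegative and vanish unless $E_j$ holds at that site. Apply (C.2) and (C.4) with $k=j+1$, or use $w_K\asymp1$ if $j=K$. It follows that $\mathbb E(\Xi\mid\mathcal G_{j+1})$ changes by at most

$$\gamma_b=C(1+B\eta)\,\frac{\lambda}{w_j}\,\#\{u:\ |u-b|_\infty<3\ell_j,\ E_j(u)\text{ holds}\}.$$

Each pair of sites lies in boundedly many supports, so $\sum_b\gamma_b^2\le C'(1+B\eta)^2S_j$ for an absolute constant $C'$.

We use the bounded differences inequality (McDiarmid, 1989). It states that if a function $Z$ of independent variables changes by at most $\gamma_b$ when the $b$th variable changes, then $\mathbb Ee^{Z-\mathbb EZ}\le\exp(\sum_b\gamma_b^2/8)$. Take $B=C'$ and require $\eta\le1/B$. Then

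$$\mathbb E(e^{D_j}\mid\mathcal G_j)\le e^{BS_j}.$$

Each $S_j$ is $\mathcal G_j$-measurable, so successive conditioning gives

$$1\ge\mathbb E\exp\Big\{\sum_{j=0}^K(D_j-BS_j)\Big\}=\mathbb E\exp(\lambda N_g-\mathbb E\,\Xi).$$

Finally, (C.2) and (C.4) with $k=0$ give $\mathbb E\,\Xi\le C\lambda nm/w_0$. By (C.1), this is at most $C\eta\,nm/\{L\,m(L)\}$. ∎

Take $\lambda=\chi^2$. For a fixed function $f_0$, let $\bar{\mathbb P}$ be the mixture of the laws $\mathbb P_{f_0+\zeta}$. Let $\zeta'$ be an independent copy of $\zeta$, and let $O$ be the number of spots shared by the layers of $f_0+\zeta$ and $f_0+\zeta'$. A shared spot forces $|\zeta-\zeta'|<1$ at its site. Conditioning on $\zeta'$ and applying Lemma 3,

$$\log\mathbb E_0\Big(\frac{d\bar{\mathbb P}}{d\mathbb P_0}\Big)^2=\log\mathbb E(1+\chi^2)^{O}\le C\eta\,\frac{nm}{L\,m(L)}. \tag{C.5}$$

**Proof of Theorem 1(b).** Take $L=n$ and $f_0=n/2$. Then $f_0+\zeta\in\mathcal F$, and the right side of (C.5) is $C\eta$, with $\eta=\chi^2\mathcal V$. The total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ is therefore at most $(e^{C\eta}-1)^{1/2}\lesssim\sqrt\eta$. ∎

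**Proof of Theorem 2(b).** Take $L=\sqrt{nw}$. Partition the plane into squares of side $B_1L$, indexed by $t$, where $B_1$ is a large absolute constant. The *core* of a square is the concentric square with $0.9$ times its side. By averaging over translations of the grid, we may assume that at least $81\%$ of the sites lie in cores.

Let $\psi_t$ be a smooth bump with values in $[0,1]$, supported in square $t$ and equal to one on its core. For large $B_1$, we can arrange that $3w\|\nabla^2\psi_t\|\le1/(2n)$. With independent fair bits $\omega_t\in\{0,1\}$, set

$$f=n/2+3w\sum_t\omega_t\psi_t+\zeta .$$

Since $|\zeta|\le w/8$ and $w\le n/50$, we have $f\in\mathcal F$.

Let $X$ denote the data, and $\bar{\mathbb P}_\omega$ their law given $\omega$. Write $I$ for mutual information. Independence of the bits, Jensen's inequality and (C.5) give

$$\sum_tI(\omega_t;X)\le I(\omega;X)\le\max_\omega\mathrm{KL}(\bar{\mathbb P}_\omega\,\|\,\mathbb P_0)\le C\eta\,\frac{nm}{L\,m(L)}.$$

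Let $\pi_t$ be the fraction of all sites that lie in core $t$. Then $\pi_t\le CL\,m(L)/(nm)$, so $\sum_t\pi_tI(\omega_t;X)\le C\eta$.

At a site of core $t$, any estimate within $w$ of $f$ determines $\omega_t$. By Pinsker's inequality, no function of $X$ equals $\omega_t$ with probability above $1/2+\{I(\omega_t;X)/2\}^{1/2}$. By the Cauchy–Schwarz inequality, the prior mean of $R_w(\hat f,f)$ is therefore at least $0.405-C\sqrt\eta$. This exceeds $1/3$ when $c$ is small. ∎

**Proof of Proposition 1.** Let $f(x,z)=n/2+\theta_0+\theta_1x$, with $\theta_0$ and $\theta_1$ independent and uniform on $[0,n/8]$ and $[0,1/8]$. Two independent such layers share $mO$ spots, where $O$ counts the values of $x$ at which they agree.

Agreement at one $x$ has probability at most $C/n$. Agreement at two values $x\ne x'$ has probability at most $C/(n|x-x'|)$. Thus $\mathbb EO\le C$ and $\mathbb EO^2\le C\log n$.

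Expand the mixture likelihood ratio in Hermite polynomials, as in Kunisky et al. (2019). Its components of degrees one and two have total squared norm

$$\delta^2m\,\mathbb EO+\tfrac12\delta^4m^2\,\mathbb EO^2 .$$

By the Cauchy–Schwarz inequality, the prior mean of $\mathbb E_fT-\mathbb E_0T$ is at most $\mathrm{sd}_0(T)$ times the square root of this quantity. Some $f$ does not exceed the prior mean. ∎
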